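# The Memory Cost of Completeness for Unbounded Best-First Minimax and Descent Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbounded Best-First Minimax and Descent Minimax with completion solve every finite game, provided that they store every state they generate. This memory has two uses: it orders the search, and it recognizes transpositions. We show that the first use can be almost entirely removed and that the second cannot.

On game trees, with integer evaluations and ties broken by a fixed move order, we reconstruct exactly the tree built by $N$ iterations of either algorithm. For every fixed $\varepsilon>0$, the memory is polynomial in the depth, the branching factor and the precision of the evaluations. The time is $N^{1+\varepsilon}$ times such a polynomial.

With transpositions, we consider any algorithm that proves values by the completion rule and keeps them in a table. Let two players fill a board of $n$ cells, and let the table hold $\binom n\ell$ states, with $\ell\to\infty$ and $\ell=o(n)$. Whatever the payoffs, solving the game takes at least $\big((1-o(1))\,n/(e\ell)\big)^{n/2}$ insertions into the table. The constant is optimal when $\ell/\log n\to\infty$.

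## 1 Introduction

Unbounded Best-First Minimax [Korf and Chickering, 1996] and Descent Minimax [Cohen-Solal, 2020] repeatedly extend the line of play that currently looks best. Cohen-Solal [2026] proved that, with the completion technique, they solve any finite game with state set $\mathcal S$ in at most $2|\mathcal S|$ iterations. This guarantee assumes that nothing is ever forgotten. Solving a game generally takes exponentially many iterations, so it also takes exponential memory, whereas Alpha-Beta needs only a stack.

It is not obvious that these algorithms can afford to forget. The best line may change at every iteration, and the value of a state can rise and fall many times. Rebuilding a subtree whenever the search returns to it can therefore cost far more than the search itself.

Our first result is that, on trees, almost everything can be forgotten at little cost. For any $k$, the outcome of $N$ iterations can be computed with $O(kbDN^{1/k})$ stored states in time $NP^k$. Here $b$ is the branching factor, $D$ is the depth, and $P$ is polynomial in $b$, $D$, $\log N$ and the number of bits of an evaluation. Provided that ties follow a fixed move order, we obtain the same tree, values and selection counts as the original algorithm, and hence the same decision. No accuracy is required of the evaluation function. In particular, polynomial memory costs only a factor $N^{\varepsilon}P$ in time.

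Our second result shows that the benefit of transpositions cannot be kept in this way by algorithms based on a table of resolved states. Consider a game in which the players fill $n$ cells. Without a table, the smallest proof has about $(n/e)^{n/2}$ leaves. With an unlimited table, $3^n$ states suffice. We prove that, for large $\ell=o(n)$, a table of $\binom n\ell$ states divides the cost of each round of play by at most $(1+o(1))\ell$. This holds for every such game, and the factor is attained when $\ell/\log n\to\infty$. Thus these algorithms need exponential memory to run in time $2^{O(n)}$.

Section 2 discusses earlier work. Sections 3 and 4 fix the model and recall the two algorithms. Section 5 describes our simulation, and Section 6 gives its guarantees. Section 7 treats transpositions. All proofs are in the Appendix.

## 2 Related Work

The closest work to our first result is that of Korf and Chickering [1996]. They observed that best-first minimax stays in a subtree as long as its value stays in a certain window, and they derived recursive versions that use linear space. These discard a subtree on leaving it. As with recursive best-first search for one player [Korf, 1993], this takes quadratic time when successive iterations alternate between two moves.

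For one player, Helmert et al. [2019] reduced such regeneration to a logarithmic factor by a budgeted search for a single cost threshold. With two players, each subtree has its own window, which depends on the searches in other subtrees. Plaat et al. [1996] expressed fixed-depth best-first algorithms as repeated Alpha-Beta calls, which rely on a table to avoid repeating work. We know of no earlier simulation of Unbounded Best-First Minimax or Descent in polynomial memory and nearly linear time.

Two of our ingredients have precedents. Describing a greedy schedule by running minima is familiar from the theory of the Gittins index [Weber, 1992]. Letting a child run slightly too far, so that it is restarted less often, is the $1+\varepsilon$ trick of Pawlewicz and Lew [2007].

Our second result extends the best-case bound of Knuth and Moore [1975] to bounded transposition tables. For unlimited tables, Plaat et al. [1994] studied minimal proof graphs experimentally, and Furtak and Buro [2009] proved that finding them is NP-hard. Our model is a pebble game, for which superpolynomial trade-offs are known on specially constructed graphs [Lengauer and Tarjan, 1982]. We borrow the division of a computation into intervals from that literature and from Hong and Kung [1981]. Our counting lemma is an elementary bound of Kruskal–Katona type, related to the partial shadows of Bollobás and Eccles [2015].

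## 3 Perfect Two-Player Games and Memory

### 3.1 Games and Completion

A game is a finite acyclic graph of states with a non-terminal initial state. Each non-terminal state is a *max state* or a *min state*. Each terminal state has a payoff in $\{-1,0,1\}$.

Completion gives each generated state $s$ a pair $(c(s),v(s))$ and a flag saying whether it is *resolved*. Initially, $v(s)$ is the evaluation of $s$. A terminal state is resolved and $c(s)$ is its payoff. Any other state starts unresolved with $c(s)=0$.

To *update* a state, one copies the lexicographically best pair among its children. One then marks it resolved if $|c(s)|=1$ or if all its children are resolved.

### 3.2 Cost Model on Trees

In Sections 4 to 6, the game is a tree; equivalently, transpositions are not merged. Its depth is at most $D$, and each state has at most $b$ children, listed in a fixed order. Evaluations are fixed integers of absolute value less than $W=2^w$. The number of iterations is $N$. We assume $b,D,w,N\ge2$.

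An *operation* generates and evaluates one state, or performs arithmetic on integers of $O(w+\log(bDN))$ bits. A *record* holds one state and a constant number of such integers. Memory is counted in records.

We combine the two values of a state into one:
$$x(s)=\begin{cases}c(s)W&\text{if }c(s)\ne0,\\ v(s)&\text{otherwise.}\end{cases}$$
This map is monotone for the lexicographic order. An update therefore sets $x(s)$ to the maximum or minimum of $x$ over the children. On unresolved states, $x$ and $v$ agree.

## 4 State-of-the-Art Algorithms

The following iteration depends on a predicate $\mathrm{continue}(s)$, which is a function of the state alone and costs one operation.

**Algorithm 1: iteration on an unresolved state $s$.**

1. If $s$ has not been expanded, generate its children and update $s$. In this case, stop if $s$ is now resolved or if $\mathrm{continue}(s)$ is false.
2. Select the best unresolved child, taking the first one in case of a tie. Perform an iteration on it, then update $s$.

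The search repeats this iteration on the root $N$ times, or until the root is resolved. Unbounded Best-First Minimax is the case where $\mathrm{continue}$ is always false. Descent is the case where it is always true.

The published versions break ties by selection counts. They coincide with Algorithm 1 whenever unresolved siblings never tie, for example when all evaluations are distinct.

## 5 Sketch-Based Algorithms

We describe everything at max states. Min states are treated by negating all values. As a threshold, $\pm\infty$ stands for $\pm(W+1)$.

### 5.1 Traces

Call a state *silent* if it is expanded in the same iteration as its parent. This is determined as soon as the parent's children are generated, and we record it with the state. Put $o_s=0$ if $s$ is silent and $o_s=1$ otherwise.

The *position* of $s$ is the number of iterations it has received since the end of the iteration that expanded its parent. For the root, all iterations count.

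An iteration on $s$ involves only its subtree. Hence the value $x(s)$ at position $p$ does not depend on the rest of the search, and we denote it by $X_s(p)$. The *trace* of $s$ is $X_s(0),\dots,X_s(\rho_s)$, where $\rho_s$ is the position at which $s$ becomes resolved. The values $\pm W$ can occur only at the end of a trace.

The *full merge* at a max state $s$ starts with each child $i$ at position $p_i=0$. Each *step* selects, among the children with $p_i<\rho_i$, the first one that maximizes $X_i(p_i)$, and increments $p_i$. Let $Y(t)$ be the maximum of $X_i(p_i)$ over all children after $t$ steps.

The *merge* is the full merge, stopped as soon as $Y(t)=W$. By Algorithm 1, the merge has $\rho_s-o_s$ steps and
$$X_s(o_s+t)=Y(t).$$
When $o_s=1$, the first term $X_s(0)$ is the evaluation of $s$.

The *level* of the step that takes child $i$ from $p$ to $p+1$ is $\min_{p'\le p}X_i(p')$. Let $\tau_i(\alpha)$ be the number of steps of child $i$ with level greater than $\alpha$. This is the first position at which $X_i\le\alpha$, or $\rho_i$ if there is none.

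Although the values oscillate, the order of the steps is simple:

**Lemma 1.** *The full merge performs its steps in non-increasing order of level. Steps of equal level are performed child by child, in the fixed order. Thus a step of level $\lambda$ that takes child $i$ to position $p$ has rank*
$$p+\sum_{j<i}\tau_j(\lambda-1)+\sum_{j>i}\tau_j(\lambda).\tag{1}$$

For $\alpha<\beta$, a sequence leaves the window $(\alpha,\beta)$ *downward* if its first term outside the window is at most $\alpha$. It leaves *upward* if that term is at least $\beta$. A downward exit can be recognized without knowing how the children are interleaved:

**Lemma 2.** *In the merge at a max state:*

1. *$Y$ takes a value at most $\alpha$ if and only if every $X_i$ does. This first happens when each child $i$ is at position $\tau_i(\alpha)$.*
2. *$Y$ leaves $(\alpha,\beta)$ downward if and only if every $X_i$ does.*

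### 5.2 Sketches and Queries

A *sketch* stores a top part of the game tree below some state. A stored state is *open* if all its children are stored, and *closed* if none is. The record of a stored state $u$ contains:

- a *horizon* $h_u\le\rho_u$, and whether $h_u=\rho_u$;
- the minimum $\mathrm{lo}_u$ and maximum $\mathrm{hi}_u$ of $X_u(0),\dots,X_u(h_u)$.

A step of child $i$ is *known* if it leads to a position at most $h_i$. The *known order* lists the known steps as in Lemma 1. A sketch is *valid* if its records are correct and, at each open state $u$, the first $h_u-o_u$ steps of the merge are known.

The procedure $\mathrm{Build}(s,t)$, defined below, returns a sketch rooted at $s$ with horizon $\min(t,\rho_s)$. A sketch answers two queries about $X_u(0),\dots,X_u(h_u)$:

- $\mathrm{Side}(u,\alpha,\beta)$ is *down*, *up* or *none*, according to how this sequence leaves the window.
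- $\mathrm{Time}(u,\alpha,\beta)$ is the position of the exit, or $h_u$ if there is none.

**Algorithm 2: Side and Time at $u$.**

1. If $\alpha<\mathrm{lo}_u$ and $\mathrm{hi}_u<\beta$, the answers are *none* and $h_u$.
2. Otherwise, if $u$ is closed, put the query to $\mathrm{Build}(u,h_u)$, then discard that sketch.
3. Otherwise, if $o_u=1$ and the evaluation of $u$ is outside the window, answer directly.
4. Otherwise, Side is *down* if $\mathrm{Side}(i,\alpha,\beta)$ is *down* for every child $i$, and *up* if not. Time is $o_u+\sum_i\mathrm{Time}(i,\alpha,\beta)$ in the first case and $o_u+\mathrm{Hit}(u,\beta)$ in the second.

To define Hit, write $T_j(\alpha)=\mathrm{Time}(j,\alpha,\infty)$. This counts the known steps of child $j$ with level greater than $\alpha$. Let $\mathrm{Rank}(i,p,\lambda)$ be expression (1) with $T_j$ in place of $\tau_j$.

**Algorithm 3: $\mathrm{Hit}(u,\beta)$.**

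1. If $\mathrm{Side}(i,\beta-1,\beta)$ is *up* for some child $i$, return $0$.
2. If no child has $\mathrm{hi}_i\ge\beta$, return *never*, which is larger than every integer.
3. For each child with $\mathrm{hi}_i\ge\beta$, find by binary search the least $\lambda_i$ such that $\mathrm{Side}(i,\lambda_i,\beta)$ is *down*.
4. For the first child $i$ that maximizes $\lambda_i$, return $\mathrm{Rank}(i,\mathrm{Time}(i,-\infty,\beta),\lambda_i)$.

### 5.3 Building a Sketch

Fix an integer $R\ge2$. If $t\le R$, then $\mathrm{Build}(s,t)$ runs Algorithm 1 until $s$ reaches position $\min(t,\rho_s)$. It keeps the entire tree and trace and answers queries directly. We call this a sketch of *order* $1$.

Otherwise, the order is the integer $k$ with $R^{k-1}<t\le R^k$. Build stores $s$ as a closed state and calls $\mathrm{Grow}(s,t)$ with this value of $k$.

**Algorithm 4: $\mathrm{Grow}(u,t)$ in a sketch of order $k$.**

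1. If $t\le R^{k-1}$, copy the record of $u$ from $\mathrm{Build}(u,t)$, discard that sketch and return.
2. If $u$ is closed, open it. Each child $i$ is stored as a closed state, with its record taken from $\mathrm{Build}(i,0)$.
3. If some child has $h_i<\rho_i$, let $i$ be the first such child that maximizes $\mathrm{lo}_i$, and put $q=\mathrm{Rank}(i,h_i,\mathrm{lo}_i)$. Otherwise put $q=\sum_jh_j$.
4. If $\mathrm{Hit}(u,W)\le q$, then $\rho_u=o_u+\mathrm{Hit}(u,W)$. Failing this, if every child has $h_j=\rho_j$, then $\rho_u=o_u+q$. In either case, set $h_u=\min(t,\rho_u)$ and go to line 6.
5. If $o_u+q\ge t$, set $h_u=t$, record that $h_u<\rho_u$, and go to line 6. Otherwise call $\mathrm{Grow}\big(i,\ h_i+\max(1,\lfloor h_i/D\rfloor)\big)$ and go back to line 3.
6. Put $z=h_u-o_u$. Find $\mathrm{lo}_u$ and $\mathrm{hi}_u$ by binary search with the following tests, also including the evaluation of $u$ if $o_u=1$:
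$$\min_{t'\le z}Y(t')\le\alpha\iff \mathrm{lo}_j\le\alpha\text{ for all children }j\text{ and }\sum_jT_j(\alpha)\le z,$$
$$\max_{t'\le z}Y(t')\ge\beta\iff\mathrm{Hit}(u,\beta)\le z.$$

A child is extended only when its next step is needed, and then by about a fraction $1/D$ of its horizon. This is enough to make extensions rare, and small enough that the excess along a branch remains a constant factor.

## 6 Completeness in Polynomial Memory

We first check that the procedures do what was announced:

**Proposition 3.** *$\mathrm{Build}(s,t)$ terminates and returns a valid sketch with $h_s=\min(t,\rho_s)$. Side and Time are correct on valid sketches. At an open state $u$, the positions of the children when $u$ is at position $h_u$ can be found with $O(w)$ Time queries per child.*

Next, few states are ever stored:

**Lemma 4.** *Suppose that $\mathrm{Build}(s,t)$ has order $k\ge2$. The horizons at any one depth of its sketch sum to at most $et$, and at most $1+2eDt/R^{k-1}$ states are open.*

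Each additional order multiplies the time by only a polynomial factor. Put
$$P=C\,b^2D^4w^2\log N,$$
where $C$ is a sufficiently large absolute constant.

**Proposition 5.** *Let $t\le\min(N,R^k)$. Running $\mathrm{Build}(s,t)$, and then answering one query or finding the positions of the children of $s$, takes $O(bD\,P^{k-1}(t+1))$ operations and $O(kbDR)$ records.*

These statements give our first main result:

**Theorem 6.** *Consider a game tree as in Section 3.2 and any instance of Algorithm 1. For every integer $k\ge1$, the tree built by $N$ iterations can be listed in depth-first order, with all its values, resolution flags and selection counts, using*
$$N P^k\ \text{operations}\qquad\text{and}\qquad O\big(kbDN^{1/k}\big)\ \text{records.}$$

**Corollary 7.** *Under the same assumptions, fix $\varepsilon\in(0,1]$.*

1. *The outcome of $N$ iterations can be computed in $N^{1+\varepsilon}P$ operations with $(bDw)^{O(1/\varepsilon)}$ records.*
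2. *If Algorithm 1 resolves the root in $N$ iterations, the game can be solved within the same bounds, up to a constant factor, without knowing $N$.*
3. *If $b$, $D$ and $w$ are $N^{o(1)}$, then $N^{1+o(1)}$ operations and $N^{o(1)}$ records suffice.*

## 7 Memory Needed for Transpositions

We now merge transpositions. The following model allows any evaluation function, any order of exploration and any replacement policy.

**Definition 8.** A *table proof with table size $M$* maintains a set of at most $M$ states, initially empty. A state may be inserted if one of the following holds:

- it is terminal;
- the table contains a child that is a win for the player to move;
- the table contains all its children.

Entries may be erased at any time. The proof ends when the initial state is inserted. Its *cost* is the number of insertions.

These are the rules by which completion resolves states. The lower bound below holds even if the insertions are chosen with full knowledge of the game.

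**Definition 9.** In a *placement game* on $n$ cells, the players alternately claim any free cell. A state is the pair of sets claimed. The terminal states and their payoffs are arbitrary, except that a full board is terminal. The game is *full* if only full boards are terminal.

A small family of sets cannot share too many of its extensions:

**Lemma 10.** *Let $a,K,M$ be positive integers with $(n+1)M<\binom{a+K}{K}$. Let $F$ be a family of at most $M$ sets of cells, all of the same size. For each set in $F$, choose at least $r$ extensions by one cell. Then at least $(r-a)|F|/K$ distinct sets are chosen.*

Applying this once per round gives a bound for every placement game:

**Proposition 11.** *Consider a placement game in which no state with at most $2m$ claimed cells is terminal. Let $a,K,M$ be as in Lemma 10, with $a+2K\le n-2m$. Every table proof with table size $M$ has cost at least*
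$$\frac12\prod_{j=0}^{m-1}\frac{n-2j-1-a-2K}{K}.$$

For full games, the resulting bound has the right constant:

**Theorem 12.** *Let $n\to\infty$ through even integers, with $\ell\to\infty$ and $\ell=o(n)$.*

1. *For every full placement game on $n$ cells, every table proof with table size $\binom n\ell$ has cost at least*
$$\left((1-o(1))\frac{n}{e\ell}\right)^{n/2}.$$
2. *If moreover $\ell/\log n\to\infty$, some full placement game has a table proof with that table size and cost at most $\big((1+o(1))\,n/(e\ell)\big)^{n/2}$.*

With an unlimited table, the algorithms of Cohen-Solal [2026] finish these games in $2\cdot3^n$ iterations. No table proof with a subexponential table stays within a polynomial of that number:

**Corollary 13.** *Let $n$ be even. With table size $2^{o(n)}$, every full placement game requires cost $2^{\omega(n)}$. For every fixed $\mu>0$ and all large $n$, table size $2^{\mu n}$ allows cost $2^{O(n)}$ for every placement game.*

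## 8 Conclusion

On trees, with a fixed rule for ties, the exact outcome of Unbounded Best-First Minimax or Descent can be obtained in polynomial memory and nearly linear time. The reason is that a subtree influences the order of the search only through the successive extremes of its value and its resolution. The direction in which a value leaves a window can be found in one pass over a sketch.

For table proofs, the savings from transpositions do depend on memory. In every full placement game, a table of $\binom n\ell$ states saves at most a factor of about $\ell$ per round, for large $\ell=o(n)$.

Three questions remain. We do not know whether the factor $N^\varepsilon$ can be removed in polynomial memory. We do not know whether Theorem 6 extends to ties broken by selection counts. Finally, our polynomial $P$ is large, so the simulation is an asymptotic result; a practical version would need a much smaller overhead.

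## Appendix

### A.1 Remarks

A depth-first solver remembers on its stack which children it has already proved. This amounts to at most $n^2$ further table entries, which does not affect Theorem 12. Definition 8 does not cover deductions specific to a game, such as virtual connections in Hex. For games that can end early, the applicable bound is Proposition 11.

### A.2 Completeness in Polynomial Memory

**Proof of Lemma 1.** Call a child *unfinished* if $p_i<\rho_i$. Give it the key $(\min_{p\le p_i}X_i(p),-i)$, ordered lexicographically. We claim that at most one unfinished child is strictly above its running minimum, and that such a child has the largest key.

The claim holds initially. When it holds, the child that maximizes $(X_i(p_i),-i)$ is the child with the largest key, so that child moves. Afterwards it is finished, or it is at its running minimum, or its key is unchanged. The claim is preserved in each case.

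Thus the largest pending key is always chosen. Since the keys of each child are non-increasing, the steps are sorted by key. Formula (1) counts the steps up to and including the given one. ∎

**Proof of Lemma 2.** If $Y\le\alpha$ at some time, all children are then at most $\alpha$.

Conversely, suppose that every $X_i$ takes such a value. By Lemma 1, the steps of level greater than $\alpha$ come first. They bring each child to position $\tau_i(\alpha)$, where $X_i\le\alpha$. At every earlier time, some child is still above $\alpha$. The merge does not stop earlier: if $\alpha\ge W$ there is no earlier time, and if $\alpha<W$ no child can have reached $W$, because that value ends its trace. This proves part 1.

Up to this time, the maximum of $Y$ equals $\max_i\max_{p\le\tau_i(\alpha)}X_i(p)$. It is less than $\beta$ exactly when every child leaves the window downward. This proves part 2. ∎

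**Proof of Proposition 3.** We use induction on the order, and then on the height of $u$ in the game tree. Order 1 is immediate. Closed states have horizon at most $R^{k-1}$, so all nested calls to Build have smaller order. By Lemma 1, the known order agrees with the full merge up to the first unknown step.

*Hit.* Suppose that the sketches at the children are valid. Line 1 returns $0$ exactly when $Y(0)\ge\beta$.

Otherwise, consider a child with $\mathrm{hi}_i\ge\beta$. The query $\mathrm{Side}(i,\lambda,\beta)$ is *down* exactly when $\lambda$ is at least the minimum of $X_i$ before its first value at least $\beta$. Hence $\lambda_i$ is the level of the step leading to that value. Line 4 therefore returns the rank, in the known order, of the first known step that leads to a value at least $\beta$. We obtain the following fact.

> (∗) If the first $z$ steps are known, then $Y$ reaches a value at least $\beta$ within $z$ steps if and only if $\mathrm{Hit}(u,\beta)\le z$. In that case, Hit is the first such time.

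*Side and Time.* Only line 4 needs an argument. There, $Y$ leaves the window within $h_u-o_u$ steps, all of which are known.

If it leaves downward, Lemma 2 shows that every child does so too, within its horizon, and that the exit time is the sum of theirs. If it leaves upward, the same lemma shows that some child does not answer *down*, and (∗) gives the time.

*Grow.* While Grow works at $u$, it puts Side and Time queries only to the children of $u$, whose sketches are valid.

A child with $h_j<\rho_j$ has a first unknown step, of level $\mathrm{lo}_j$. By Lemma 1, line 3 selects the child that owns the first unknown step of the full merge, and $q$ is the number of steps before it. If there is no unknown step, $q$ is the length of the full merge.

By (∗), line 4 applies exactly when the merge ends within $q$ steps, and it finds $\rho_u$ correctly. At line 5, the merge therefore has more than $q$ steps. Each recursive call strictly increases a horizon, so the loop terminates.

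At line 6, we have $h_u=\min(t,\rho_u)$, and the first $z$ steps are known. The first test follows from Lemma 2 and the second from (∗). Hence the sketch at $u$ is valid.

*Positions.* Put $z=h_u-o_u$. If $z=0$, all positions are zero. Otherwise, find by binary search the largest $\lambda$ with $\sum_jT_j(\lambda-1)\ge z$. Give each child $T_j(\lambda)$ steps. Distribute the remaining steps in the fixed order, giving child $j$ at most $T_j(\lambda-1)$ in total. By Lemma 1 and validity, these are the positions after $z$ steps. ∎

**Proof of Lemma 4.** Horizons only increase, so it suffices to consider the final sketch. Let $u$ be open, and let $p_i$ be the positions of its children when $u$ is at position $h_u$. We show that
$$h_i\le(1+1/D)\,p_i.$$

If child $i$ was never grown, then $h_i=0$. Otherwise, consider its last growth, from a horizon $h$, during a call $\mathrm{Grow}(u,t')$. Its step to position $h+1$ was step $q+1$ of the merge, and $o_u+q+1\le\min(t',\rho_u)\le h_u$. Thus $h+1\le p_i$. The new horizon is at most $h+\max(1,h/D)\le(1+1/D)(h+1)$, which proves the inequality.

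Since $\sum_ip_i\le h_u$, the sum of the horizons grows by a factor of at most $1+1/D$ from one depth to the next. It is therefore at most $et$ at each depth.

A state other than the root is opened only when its target exceeds $R^{k-1}\ge2$. Such a target is at most twice its current horizon. Hence every such state has horizon greater than $R^{k-1}/2$, and the count follows. ∎

**Proof of Proposition 5.** A sketch of order 1 performs at most $t+1$ iterations. It takes $O(bD(t+1))$ operations and $O(bDR)$ records. By Lemma 4, a sketch of higher order also takes $O(bDR)$ records, including its recursion stack. At most one sketch of each order exists at a time. This gives the memory bound.

For the time, consider a sketch of order at least 2. Suppose that building and querying a sketch of smaller order with target $t'$ costs at most $Q(t'+1)$. Let $\omega(u)$ be the sum of $h_{u'}+1$ over $u$ and its stored descendants $u'$ in the final sketch. Lemma 4 gives
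$$\omega(s)=O(bDt),\qquad\sum_u\omega(u)\le(D+1)\,\omega(s)=O(bD^2t).$$

A Side query at $u$ makes at most one Side query per child, so it costs $O(Q\omega(u))$. A Time query makes $O(w)$ Side queries and at most one Time query per child. Summing over the depths below $u$, it costs $O(wDQ\omega(u))$. The same bound holds for Hit and Rank.

One passage through the lines of Grow, excluding the recursive call, therefore costs $O(w^2DQ\omega(u))$. This includes line 1, where the target is at most $2h_u+1$. It also bounds the cost of finding the positions of the children.

Unless it reaches the end of the trace, each call on a non-root state increases its horizon by at least $1$ and by a factor of at least $1+1/(2D)$. Horizons are at most $eN$. Each state thus receives $O(D\log N)$ calls.

Every passage at $u$ either ends a call on $u$ or starts a call on a child. Hence there are $O(bD\log N)$ passages at $u$, and the total cost is
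$$O(bD\log N)\cdot O(w^2DQ)\cdot O(bD^2t)\le PQt.$$
Induction on the order completes the proof. ∎

**Proof of Theorem 6.** Take $R=\lceil N^{1/k}\rceil$. A first call to Build gives the final position of the root.

Now traverse the tree depth-first. A generated non-terminal state $s$ with final position $p$ has been expanded exactly when $p\ge o_s$. In that case, call $\mathrm{Build}(s,p)$, find the positions of the children, discard the sketch, and visit the children.

The selection count of a child is its position, plus one if it is silent. On a tree, the values and flag of each expanded state are those obtained by updating it from its children. They can therefore be computed on the way back up. The stack takes $O(bD)$ records.

At each depth, the positions sum to at most $N$. There are also at most $N$ expanded states, since an iteration expands at most one state per depth. By Proposition 5, the total time is $O(bD^2P^{k-1}N)\le NP^k$. ∎

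**Proof of Corollary 7.** Each iteration expands a new state, so we may assume $N\le b^{D+1}$. Then $P$ is polynomial in $b$, $D$ and $w$.

For part 1, take $k=\lceil\varepsilon\log N/\log P\rceil$, so that $P^k\le N^\varepsilon P$ and $N^{1/k}\le P^{1/\varepsilon}$. For part 2, double the number of iterations until the root is resolved. For part 3, take $k=\lceil\sqrt{\log N/\log P}\,\rceil$. ∎

### A.3 Memory Needed for Transpositions

**Proof of Lemma 10.** Consider a nonempty graph whose vertices are *lower* sets of one size and *upper* sets of the next size, with edges only between a set and its extensions. We claim that if all lower degrees are at least $a$ and all upper degrees are at least $K$, then there are at least $\binom{a+K}K$ vertices.

This is trivial if $a=0$ or $K=0$. Otherwise there is an edge, which adds some cell $y$. The vertices containing $y$ induce a nonempty graph with degree bounds $(a,K-1)$. The other vertices induce a nonempty graph with bounds $(a-1,K)$. Induction and Pascal's identity prove the claim.

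Now join each member of $F$ to its chosen extensions, and let $G$ be the family of these extensions. This graph has at most $(n+1)M$ vertices. Repeatedly delete a lower vertex of degree less than $a$ or an upper vertex of degree less than $K$. By the claim, all vertices are eventually deleted. Counting the deleted edges gives $r|F|\le a|F|+K|G|$. ∎

**Proof of Proposition 11.** Choose a player who does not win the initial state, and call that player the *loser*. A state is *good* if it is not a win for the loser. Its *support* is the set of the loser's cells.

The insertion rules give two facts about good non-terminal states.

- If the loser is to move, inserting the state requires all its children to be in the table. They are all good.
- If the other player is to move, inserting it requires some good child to be in the table. That child has the same support.

A *$j$-state* is a good state with the loser to move and a support of size $j$. For $j<m$, it has at least $r_j=n-2j-1$ children, none of them terminal. Put $g_j=(r_j-a-2K)/K>0$.

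Call a time interval *$j$-rich* if the $j$-states inserted during it have at least $M$ distinct supports. We first show that, for $j<m$, a $j$-rich interval contains at least $g_j$ disjoint $(j+1)$-rich intervals.

Choose $M$ inserted $j$-states with distinct supports. By Lemma 10, their children have at least $(r_j-a)M/K$ distinct supports. For each such support, choose one child. That child was either in the table at the start of the interval or inserted during it. In the second case, it required a $(j+1)$-state with the same support, which was again either present at the start or inserted during the interval.

The initial table accounts for at most $M$ supports. Hence $(j+1)$-states with at least $((r_j-a)/K-1)M$ distinct supports are inserted during the interval. Cutting after every $M$ new supports gives at least $\lfloor(r_j-a)/K-1\rfloor\ge g_j$ rich intervals, as claimed.

Let $N_j$ be the number of distinct supports of $j$-states inserted during the entire proof. Then $N_0=1$. The table starts empty, so the same argument gives $N_{j+1}\ge g_jN_j$ whenever $j<m$ and $N_j<M$. If $N_j<M$ for all $j\le m$, the cost is at least $N_m\ge\prod_{j<m}g_j$.

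Otherwise, let $j^*$ be the first index with $N_{j^*}\ge M$. There are at least $N_{j^*}/(2M)$ disjoint $j^*$-rich intervals. Subdividing them repeatedly gives at least $\frac1{2M}\prod_{j<m}g_j$ disjoint $m$-rich intervals. Each contains at least $M$ insertions. ∎

**Proof of Theorem 12, part 1.** Fix $\delta\in(0,1)$, and put
$$\sigma=n/\ell,\quad\eta=(\ln\sigma)^{-2},\quad a=\lceil\eta^2n\rceil,\quad K=\lceil(1+\delta)\ell\rceil,\quad m=\lfloor(1-\eta)n/2\rfloor.$$
Both $\ell$ and $\sigma$ tend to infinity, so $\ln n=o(\ell\ln\sigma)$. Consequently,
$$\ln\Big((n+1)\binom n\ell\Big)\le(1+o(1))\,\ell\ln\sigma,\qquad \ln\binom{a+K}K\ge K\ln\frac aK=(1+\delta-o(1))\,\ell\ln\sigma.$$
Also $a+2K=o(\eta n)$, and $r_j\ge\eta n$ for $j<m$. Proposition 11 therefore applies for large $n$, and gives a cost of at least $e^{-o(n)}\prod_{j<m}(r_j/K)$.

Extending this product to all $j<n/2$ multiplies it by at most $\sigma^{\eta n+1}=e^{o(n)}$. The extended product is $(n-1)(n-3)\cdots1/K^{n/2}$. By Stirling's formula, the cost is at least $e^{-o(n)}(n/(eK))^{n/2}$. Since $\delta$ was arbitrary, the result follows. ∎

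**Proof of Theorem 12, part 2.** Group the cells into $n/2$ pairs. On a full board, the first player wins if they own both cells of some pair, and loses otherwise.

Call a set $Z$ of cells *admissible* if it contains no pair. Below, all extensions are admissible. Let $s(Z)$ be the state in which the first player owns $Z$ and the second player owns the partners of its cells. The second player wins it by always taking the partner. Once the states $s(Z')$ for all one-cell extensions $Z'$ of $Z$ are in the table, $s(Z)$ can be proved with at most $n+1$ insertions.

Put $d=\lceil\sqrt{\ell\log n}\,\rceil$ and $\kappa=\ell-2d$. Then $\log n=o(d)$ and $\kappa\sim\ell$. The *batch* of an admissible set $B$ consists of the states $s(Z)$, where $Z$ extends $B$ by $\kappa$ cells.

We compute a batch recursively. If $|B|+\kappa=n/2$, its states are terminal. Otherwise, let $d'=\min(d,\ n/2-\kappa-|B|)$ and proceed as follows.

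1. Choose a family $\mathcal B$ of $d'$-cell extensions of $B$ such that every $(\kappa+d')$-cell extension of $B$ contains a member of $\mathcal B$.
2. Compute and keep the batches of all members of $\mathcal B$.
3. Work backward through $d'$ rounds to obtain the batch of $B$. Erase the entries that no pending call needs.

We start with $B=\emptyset$ and finish by working backward through the first $\kappa$ rounds.

*Table size.* Each call keeps at most $n^2\binom n{\ell-d}$ entries, and makes at most that many insertions of its own. At most $n$ calls are pending. For large $n$, we have $\binom n\ell/\binom n{\ell-d}\ge2^d\ge n^3$, so the table is large enough.

*Choice of $\mathcal B$.* The number of $d'$-cell extensions of $B$ is $\frac1{d'!}\prod_{i<d'}(n-2|B|-2i)$. Each $(\kappa+d')$-cell extension contains $\binom{\kappa+d'}{d'}\ge\kappa^{d'}/d'!$ of them.

Select them independently with probability $\min(1,\ n\,d'!/\kappa^{d'})$. The probability that some larger extension is left uncovered is at most $2^ne^{-n}<1/2$. By Markov's inequality, there is thus a valid family with
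$$|\mathcal B|\le2n\prod_{i<d'}\frac{n-2|B|-2i}{\kappa}.$$

*Cost.* All factors in this product exceed $1$. Multiplying along the recursion, the number of calls is at most
$$n\,(2n)^{n/d+1}\prod_{i=\kappa+1}^{n/2}\frac{2i}{\kappa}\ \le\ e^{o(n)}\Big(\frac n{e\kappa}\Big)^{n/2}.$$
Here we used Stirling's formula, $\log n=o(d)$, and $\prod_{i\le\kappa}(2i/\kappa)\ge(2/e)^\kappa$. Each call makes $e^{o(n)}$ insertions of its own, and $\kappa\sim\ell$. The bound follows. ∎

**Proof of Corollary 13.** If $M=2^{o(n)}$, take $\ell=\lceil\log_2(nM)\rceil$. Then $\ell\to\infty$, $\ell=o(n)$ and $\binom n\ell\ge2^\ell\ge M$ for large $n$. Part 1 of Theorem 12 gives the first statement.

For the second statement, at most $A=(2en/d)^d$ states lie within $d$ moves of a given state. Prove recursively the states at distance exactly $d$, keep them, and work backward. This uses at most $nA$ entries and $nA^{\lceil n/d\rceil}$ insertions. Taking $d=\lceil\gamma n\rceil$ for a small enough constant $\gamma=\gamma(\mu)>0$ gives table size at most $2^{\mu n}$ and cost $2^{O(n)}$. ∎
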